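# On the stopping criterion for pointwise approximations: the critical Sobolev exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods that replace an objective function $f$ with smooth pointwise approximations $f_k$ stop at approximate KKT points of $f_k$. Such points are known to exist near every local minimizer if $f_k\ge f$. We determine how much integrability of the gradients can replace this inequality. Suppose that $f$ is a $C^1$ function of $n$ variables, that $f_k\to f$ at every point, and that the gradients are locally bounded in $L^p$ with $p\ge1$. Then the conclusion is guaranteed if and only if $p>\lfloor n/2\rfloor$ or $n\le 3$. We also solve the problem with separate exponents for under-estimation and over-estimation. In odd dimensions $n\ge3$, the result is false for almost everywhere convergence. For lower semicontinuous $f$, with the bound imposed on the deviation from a standard smoothing, the critical exponent is $n-s$ at minimizers with $s$ flat directions, $1\le s\le n/2$.

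**Keywords** Pointwise approximations · Smoothing · Sequential optimality conditions · Sobolev spaces · Linking

## 1 Introduction

An objective function that is hard to handle is often replaced by a sequence of smooth substitutes. Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega=\{x\in\mathbb R^n \mid h(x)=0,\ g(x)\le0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and the vector-valued functions $h$ and $g$ are $C^1$. Birgin, Krejić, and Martínez [2] studied substitutes $f_k$ that converge to $f$ only pointwise. Their algorithm stops, with $k$ large, at a point $x$ such that

$$\begin{gathered}\|\nabla f_k(x)+\nabla h(x)\lambda+\nabla g(x)\mu\|\le\varepsilon,\\ \|h(x)\|\le\varepsilon,\qquad \|g(x)_+\|\le\varepsilon,\qquad \min\{\mu_i,-g_i(x)\}\le\varepsilon\ \text{ for all } i,\end{gathered}\tag{2}$$

for some $\lambda$ and some $\mu\ge0$. We say that $\{f_k\}$ *detects* $\bar x$ if, for every $\varepsilon>0$ and all $k$ large enough, (2) holds at a point within distance $\varepsilon$ of $\bar x$.

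A stopping criterion should not overlook local minimizers. Theorem 3.2 of [2] finds points satisfying (2) near any local minimizer, for infinitely many $k$, provided that $f_k\ge f$ on $\Omega$. This hypothesis is restrictive. It makes $f=\inf_k f_k$ upper semicontinuous on $\Omega$, and hence continuous relative to $\Omega$ at every local minimizer. The other justifications known to us use uniform convergence, epi-convergence, or similar properties [4–6, 14]. The same is true of the recent results in [11, 15].

Under pointwise convergence, a minimizer can be hidden by a thin channel in the graph of $f_k$ that moves with $k$. The walls of such a channel are steep. It is therefore natural to ask *which $L^p$ bounds on $\nabla f_k$ guarantee that local minimizers are detected*.

If $p>n$, Morrey's inequality makes the convergence locally uniform. The classical device of restricting Sobolev functions to spheres (see [10]) reaches $p>n-1$. We show that about half of this is enough when $f$ is smooth. Our results are the following.

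- Let $f$ be $C^1$ and let $f_k\to f$ everywhere. Then a local $L^p$ bound, $p\ge1$, guarantees detection if and only if $p>\lfloor n/2\rfloor$ or $n\le3$. In the remaining cases detection can fail for every unconstrained $C^1$ problem, even for $f(x)=\|x\|^2$.
- More generally, we allow an exponent $p$ where $f_k<f$ and an exponent $q$ where $f_k>f$, and we find all the pairs that guarantee detection (Corollary 4.1). Over-estimation on $\mathbb R^n$ is an extreme case of the resulting condition.
- Convergence at *every* point matters. For odd $n\ge3$ and $\lfloor n/2\rfloor<p<\lceil n/2\rceil$, almost everywhere convergence is not enough (Example 4.2).
- For lower semicontinuous $f$, we bound the deviation of $f_k$ from a standard smoothing. If the minimizer has $s$ flat directions, $1\le s\le n/2$, the sharp condition is $p>n-s$ (Theorem 3.1 and Example 4.1).

The exponent $\lfloor n/2\rfloor$ is known from a different problem. Hencl and Malý [8] proved that the Jacobian of a $W^{1,p}$ homeomorphism does not change sign if $p>\lfloor n/2\rfloor$ or $n\le3$. Counterexamples for $1\le p<\lfloor n/2\rfloor$ are given in [3], and the borderline case is studied in [7]. We borrow from [8] the idea of controlling a Sobolev function on two linked spheres, and combine it with the deformation method of critical point theory [13] and Baire's theorem. Our main counterexample comes from a combinatorial construction and includes the borderline exponents.

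Section 2 treats smooth objective functions and Sect. 3 treats possibly discontinuous ones. The counterexamples are in Sect. 4, and conclusions are in Sect. 5.

**Notation** $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, $|E|$ is Lebesgue measure, and $\mathbf 1=(1,\dots,1)$. The letter $C$ denotes constants that depend only on dimensions and exponents. For $p\ge0$ we put

$$d(0)=0,\qquad d(1)=1,\qquad d(p)=\lceil p\rceil-1\ \text{ otherwise}.$$

Thus an integer $j\ge0$ satisfies $j\le d(p)$ exactly when $j=0$, $j<p$, or $j=p=1$.

## 2 Smooth objective functions

Let $p,q\in[0,\infty)$. A sequence of $C^1$ functions $u_k:\mathbb R^n\to\mathbb R$ will be called *$(p,q)$-bounded* if, for every ball $B$,

$$\sup_k\left[\int_{B\cap\{u_k<0\}}\|\nabla u_k\|^p\,dx+\int_{B\cap\{u_k>0\}}\|\nabla u_k\|^q\,dx\right]<\infty.\tag{3}$$

An exponent equal to zero imposes no restriction. If $p=q$, condition (3) says that the gradients are locally bounded in $L^p$. In this section we use the following assumptions.

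**Assumption B1** *The functions $f_k$ are $C^1$ and $f_k(x)\to f(x)$ for all $x\in\mathbb R^n$.*

**Assumption B2** *The function $f$ is $C^1$ and $\{f_k-f\}$ is $(p,q)$-bounded.*

Unlike [2], we require convergence at infeasible points too.

We need three lemmas. The first one bounds a function on most translates of a set of low dimension.

**Lemma 2.1** *Let $\Sigma$ be a unit sphere or a closed unit ball of dimension $j\le d(q)$, and let $\gamma:\Sigma\to\mathbb R^n$ be $\Lambda$-Lipschitz. Let $Y$ and $B$ be balls with $Y+\gamma(\Sigma)\subseteq B$. Then, for $u\in C^1(\mathbb R^n)$ and $t>0$,*

$$\Big|\Big\{y\in Y \;\Big|\; \max_{y+\gamma(\Sigma)}u\ge2t\Big\}\Big|\le C\,|B\cap\{u>t\}|+C\Big(\frac\Lambda t\Big)^{q}\int_{B\cap\{t<u<2t\}}\|\nabla u\|^q\,dx.\tag{4}$$

*If $j<q$ and $\{u_k\}$ is a $(p,q)$-bounded sequence that tends to zero in measure on $B$, then the left-hand side of (4) with $u=u_k$ tends to zero.*

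*Proof* If $j=0$, then $\Sigma$ has at most two points, and the first term on the right is already an upper bound.

Let $j\ge1$. Then $q>j$ or $q=j=1$, so Lipschitz functions $\psi$ on $\Sigma$ satisfy the Sobolev inequality

$$\max_\Sigma|\psi|^q\le C\int_\Sigma\big(|\psi|^q+\|\nabla\psi\|^q\big).$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Apply the inequality to $\psi(\omega)=\chi(u(y+\gamma(\omega))/t)$ and integrate over $y\in Y$. Fubini's theorem gives (4).

For the last assertion, use (4) with an exponent $q'\in(j,q)$. By Hölder's inequality and (3), the integral is at most a fixed multiple of $|B\cap\{u_k>t\}|^{1-q'/q}$, which tends to zero. □

Applied to $-u$, the lemma gives the corresponding lower bounds, with $p$ in place of $q$. The next two lemmas are standard.

**Lemma 2.2** *Let $F\in C^1(\mathbb R^n)$ satisfy $\|\nabla F\|\ge\varepsilon>0$ on a ball $B$. There is a smooth flow $\Phi_\tau$ on $\mathbb R^n$ such that $\|\Phi_\tau(x)-x\|\le\tau$ for $\tau\ge0$, and*

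$$F(\Phi_\tau(x))\le F(x)-\varepsilon\tau/2\quad\text{whenever } B(x,\tau)\subseteq B.$$

*Proof* Take the flow of a smooth compactly supported vector field of norm at most $1$ that is within $1/2$ of $-\nabla F/\|\nabla F\|$ on $B$. □

Given integers $a,b\ge0$ with $a+b=n-1$, write $\mathbb R^n=\mathbb R^a\times\mathbb R\times\mathbb R^b$. Let $D$ be the unit ball of $\mathbb R^a\times\mathbb R\times\{0\}$ and let $\Sigma_-$ be its boundary sphere. Let $\Sigma_+$ be the sphere in $\{0\}\times\mathbb R\times\mathbb R^b$ with center $(0,1,0)$ and radius $1$. These spheres have dimensions $a$ and $b$, respectively.

**Lemma 2.3** *The distance between $\Sigma_-$ and $\Sigma_+$ is at least $1$. If a smooth homotopy starts at the inclusion of $\Sigma_+$ and avoids $\Sigma_-$, then its final image meets $D$.*

*Proof* The squared distance between $(x,\alpha,0)\in\Sigma_-$ and $(0,1+\beta,z)\in\Sigma_+$ is $1+2(1-\alpha)(1+\beta)\ge1$.

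Let $H_\tau$ be the homotopy. The maps $(x,y)\mapsto H_\tau(x)-y$, defined on the $n$-dimensional manifold $\Sigma_+\times D$, have no zeros on its boundary. For $\tau=0$ there is exactly one zero, and it is regular. By homotopy invariance of the degree modulo 2, all these maps have a zero. □

**Theorem 2.1** *Assume that $d(p)+d(q)\ge n-1$. Let $\{u_k\}$ be $(p,q)$-bounded and let $u_k(x)\to0$ for all $x$. Then, for every ball $B$ of positive radius,*

$$\lim_{k\to\infty}\ \min_{x\in B}\|\nabla u_k(x)\|=0.$$

*Proof* Suppose that the conclusion is false. After passing to a subsequence and multiplying by a constant, we have $\|\nabla u_k\|\ge2$ on $B=B(x^0,2R)$ for all $k$. Let $M$ be the supremum in (3). Choose $a\le d(p)$ and $b\le d(q)$ with $a+b=n-1$.

The closed sets

$$\{x\in B(x^0,R)\mid |u_k(x)|\le R/2\text{ for all }k\ge m\},\qquad m=1,2,\dots,$$

cover $B(x^0,R)$. By Baire's theorem, there is a ball $B(z,2\rho)\subseteq B(x^0,R)$, with $\rho>0$, such that

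$$|u_k|\le R/2\ \text{ on } B(z,2\rho)\ \text{ for all large } k.\tag{5}$$

We now place two linked spheres in this ball. Let $t_i=2^{-i}\rho/10$ for $i=1,\dots,J$. The sets $\{t_i<|u_k|<2t_i\}$ are disjoint. Hence, for each $k$, one of them contributes at most $M/J$ to (3). Call the corresponding number $t$.

Apply Lemma 2.1 to $u_k$ and $5t\Sigma_+$, and to $-u_k$ and $5t\Sigma_-$. In both cases $\Lambda/t=5$. We obtain

$$u_k<2t\ \text{ on } y+5t\Sigma_+\qquad\text{and}\qquad u_k>-2t\ \text{ on } y+5t\Sigma_-\tag{6}$$

for all $y\in B(z,\rho)$ outside a set of measure at most

$$C\,|B\cap\{|u_k|>t_J\}|+CM/J.$$

Pointwise convergence implies convergence in measure on $B$. So this bound is smaller than $|B(z,\rho)|$ if we take first $J$ and then $k$ large. Fix $k$, $t$, and $y$ for which (5) and (6) hold.

Let $\Phi_\tau$ be the flow of Lemma 2.2 for $u_k$, and put $A_\tau=\Phi_\tau(y+5t\Sigma_+)$ for $0\le\tau\le R$. Then $u_k<2t-\tau$ on $A_\tau$. The set $A_\tau$ never meets $y+5t\Sigma_-$. Indeed, for $\tau<5t$ it has not moved far enough, and for $\tau\ge5t$ an intersection would contradict (6).

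By Lemma 2.3, $A_R$ meets $y+5tD$, which is contained in $B(z,2\rho)$. Since $t\le R/40$, at a common point we have $u_k<2t-R<-R/2$. This contradicts (5). □

**Corollary 2.1** *Let Assumptions B1 and B2 hold with $d(p)+d(q)\ge n-1$. Then $\{f_k\}$ detects every local minimizer of (1).*

*Proof* Let $\bar x$ be a local minimizer and let $\varepsilon>0$. Local minimizers of $C^1$ problems satisfy the approximate KKT condition [1]. That is, (2) holds with $f$ in place of $f_k$, and with tolerance $\varepsilon/2$, at some point of $B(\bar x,\varepsilon/2)$. With the same multipliers, it holds with tolerance $3\varepsilon/4$ on a small ball $B\subseteq B(\bar x,\varepsilon)$. By Theorem 2.1, for all large $k$ there is a point of $B$ at which $\|\nabla f_k-\nabla f\|\le\varepsilon/4$. □

**Remarks** No constraint qualification is used. If $f_k\ge f$ on $\mathbb R^n$, then $\{f_k-f\}$ is $(n,0)$-bounded, so the corollary covers over-estimation without any bound on the gradients. Theorem 2.1 also shows that, under the hypotheses of the corollary, every $x$ is the limit of points $x^k$ with $\nabla f_k(x^k)\to\nabla f(x)$.

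## 3 Possibly discontinuous objective functions

When $f$ has jumps, we compare $f_k$ with a well-behaved smoothing of $f$. Let $f^*$ denote the upper semicontinuous envelope of $f$.

**Assumption B3** *The function $f$ is lower semicontinuous and $f_k=\varphi_k+u_k$, where $\varphi_k$ and $u_k$ are $C^1$. The sequence $\{u_k\}$ is $(p,q)$-bounded and tends to zero in measure on every ball. Whenever $y^k\to y$,*

$$f(y)\le\liminf_{k\to\infty}\varphi_k(y^k)\le\limsup_{k\to\infty}\varphi_k(y^k)\le f^*(y).\tag{7}$$

For example, the mollifications of a locally bounded lower semicontinuous function satisfy (7).

We say that $\bar x\in\Omega$ has *$s$ flat directions* if the following holds. For every $\eta>0$ there are $r\in(0,\eta)$, a subspace $T$ of dimension $s$, and a Lipschitz map $\gamma:T\cap B(0,r)\to\Omega$ such that

$$\|\gamma(v)-\bar x-v\|\le\eta r\quad\text{and}\quad f^*(\gamma(v))\le f(\bar x)+\eta r\quad\text{for all } v.\tag{8}$$

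For instance, let $\Omega=\mathbb R^n$, and let $f$ agree with a $C^1$ function on a full-dimensional polyhedron and jump upwards outside it. A local minimizer in the relative interior of an $s$-dimensional face has $s$ flat directions. To see this, push a small disc of the face slightly into the interior of the polyhedron.

**Theorem 3.1** *Let Assumption B3 hold and let $\bar x$ be a local minimizer of (1). Then $\{f_k\}$ detects $\bar x$ in each of the following cases:*

1. *$p>n-1$ and $f_k(\bar x)\to f(\bar x)$;*
2. *$\bar x$ has $s$ flat directions, where $1\le s\le n-1$, and $p>n-s$, $q>s$.*

Case 1 is the classical argument with spheres and is included for comparison.

*Proof* Assume that $\bar x=0$ and $f(0)=0$, and let $\Pi=\|h\|^2+\|g_+\|^2$. Given $\varepsilon>0$, take $0<\eta<\min\{1/8,\varepsilon/20\}$ so small that, with $B=B(0,2\eta)$, we have $\Pi\le\varepsilon^2$ on $B$ and $f\ge0$ on $B\cap\Omega$.

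It suffices to find, for all large $k$, a number $\kappa\ge0$ and a point $x\in B$ such that

$$\|\nabla(f_k+\kappa\Pi)(x)\|\le\varepsilon.\tag{9}$$

Indeed, (2) then holds with $\lambda=2\kappa h(x)$ and $\mu=2\kappa g(x)_+$.

Let $\delta>0$. The compact sets $B\cap\{f+\kappa\Pi\le-\delta\}$ decrease with $\kappa$ and have empty intersection, so one of them is empty. For this $\kappa$, compactness and (7) give

$$\varphi_k+\kappa\Pi>-\delta\ \text{ on } B\ \text{ for all large } k.\tag{10}$$

*Case 1.* Take $\delta=\eta^2/16$. By Lemma 2.1, for large $k$ there is $y\in B(0,\eta/2)$ such that $u_k>-\delta$ on the boundary of $B(y,\eta)$. The function $f_k+\kappa\Pi+\|\cdot\|^2$ exceeds $\eta^2/8$ on that boundary, while its value at the origin tends to zero. Hence it has an interior minimizer $x$ in $B(y,\eta)$. Since $2\|x\|\le3\eta<\varepsilon$, this point satisfies (9).

*Case 2.* Take $r$, $T$, and $\gamma$ as in (8), let $\Gamma$ be the image of $\gamma$, and put $\delta=\eta r$. On $\Gamma$ we have $f^*+\kappa\Pi\le\delta$. By compactness and (7), there is $\rho\in(0,r/8)$ such that $\varphi_k+\kappa\Pi<2\delta$ on $\Gamma+B(0,\rho)$ for all large $k$.

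Let $E=T^\perp\cap B(0,r)$. By Lemma 2.1, for large $k$ there is $y\in B(0,\rho)$ such that $u_k<\delta$ on $y+\Gamma$ and $u_k>-\delta$ on $y+E$. Together with (10), this shows that $F=f_k+\kappa\Pi$ satisfies

$$F<3\delta\ \text{ on } y+\Gamma\qquad\text{and}\qquad F>-2\delta\ \text{ on } y+E.\tag{11}$$

Suppose that (9) fails throughout $B$. Using the flow of Lemma 2.2, define

$$\Psi(v)=\Phi_{r/2}(y+\gamma(v))-y\quad\text{for } v\in T\cap B(0,r).$$

Then $\|\Psi(v)-v\|\le r$ and

$$F(y+\Psi(v))<3\delta-\varepsilon r/4<-2\delta.$$

Let $\pi$ be the orthogonal projection onto $T$. The map $v\mapsto\pi(v-\Psi(v))$ sends $T\cap B(0,r)$ into itself, so it has a fixed point $v$ by Brouwer's theorem. At this point $\pi\Psi(v)=0$, and therefore $\|\Psi(v)\|\le\|\Psi(v)-v\|\le r$. Thus $\Psi(v)\in E$, which contradicts (11). □

## 4 Counterexamples

We will construct Lipschitz functions and then smooth them. A Lipschitz function $w$ will be called *$\alpha$-steep at $x$*, where $\alpha>0$, if there is a continuous vector field $\xi$ with $\|\xi\|\le1$ such that $\langle\nabla w,\xi\rangle\ge\alpha$ almost everywhere near $x$.

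If $w$ is $\alpha$-steep at every point of a compact set, then all sufficiently fine mollifications $\tilde w$ satisfy $\|\nabla\tilde w\|\ge\alpha/2$ on that set. Indeed, $\langle\nabla w,\xi(x)\rangle\ge\alpha/2$ almost everywhere in a neighborhood of each $x$. This inequality is preserved by averaging, and finitely many neighborhoods suffice. Moreover, $\tilde w\to w$ uniformly, and $\nabla\tilde w\to\nabla w$ boundedly almost everywhere.

### 4.1 Approximations without almost stationary points

**Theorem 4.1** *Assume that $d(p)+d(q)\le n-2$ and let $B$ be a ball. There is a $(p,q)$-bounded sequence of $C^\infty$ functions $u_k$ such that $u_k(x)\to0$ for all $x\in\mathbb R^n$ and $\|\nabla u_k\|\ge1$ on $B$ for all $k$.*

Throughout this subsection, $a=d(p)+1$ and $b=n-a\ge d(q)+1$. Thus

$$(p<a\ \text{ or }\ p=a\ge2)\qquad\text{and}\qquad(q<b\ \text{ or }\ q=b\ge2).\tag{12}$$

We also write

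$$P=2n,\qquad \sigma(x)=x_1+\dots+x_n,\qquad R_m=\{0,\dots,P-1\}+P2^m\mathbb Z.$$

The plan is to approximate $-\sigma$ by a function that is, at each place, nondecreasing in at least one variable. Adding $\sigma$ then gives a small function with a large gradient. We first do this on the integer lattice. A *cell* is a closed unit cube with integer vertices.

**Lemma 4.1** *There is a function $W$, defined on the points of $\mathbb Z^n$ whose coordinates are all at least $2P$, such that $W$ and $U=\sigma+W$ have the following properties.*

(a) *The difference $W(v+e_j)-W(v)$ is nonpositive if $v_j$ is even and nonnegative if $v_j$ is odd.*

(b) *Each cell has a direction $e_i$ such that $W$ is nondecreasing along all the edges of the cell in that direction.*

(c) *If $U(v)<0$, at least $a$ coordinates of $v$ are odd. If $U(v)>nP$, at least $b$ coordinates are even.*

(d) *Let $m\ge0$. If $U(v)<-nP2^m$, at least $a$ coordinates of $v$ belong to $R_m$. If $U(v)>nP2^m$, at least $b$ coordinates do.*

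*Proof* Define the *rank* of an integer $t\ge P$ as follows. If $t\equiv0$ or $t\equiv1\pmod P$, it is the least $m\ge1$ such that $2^m$ does not divide $\lfloor t/P\rfloor$. Otherwise it is zero.

For an integer vector $v\ge P\mathbf 1$, let $m(v)$ be the largest rank of its coordinates. If $m(v)>0$, the first coordinate of that rank is the *leader* of $v$. Put

$$I_m(v)=\sum_{i=1}^nP2^m\Big\lfloor\frac{v_i}{P2^m}\Big\rfloor+[0,\,nP2^m].$$

This interval is the range of $\sigma$ on a dyadic cube of side $P2^m$ that contains $v$. Hence it contains $\sigma(v)$, and $I_m(v)\subseteq I_{m+1}(v)$.

Let $Z(v)$ be the right endpoint of $I_{m(v)}(v)$ if $v$ has a leader congruent to $1$ modulo $P$. Otherwise let $Z(v)$ be the left endpoint. We compare $Z(v)$ with $Z(v')$, where $v'=v+e_j$, according to the residue of $v_j$ modulo $P$.

- If $v_j\equiv0$, the ranks and the intervals do not change. So $Z(v')\ge Z(v)$, with equality unless coordinate $j$ is the leader.
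- If $v_j\equiv1$, the intervals do not change and the rank of coordinate $j$ drops to zero. If that coordinate is not the leader of $v$, then $Z(v')=Z(v)$. If it is, then $Z(v)$ is the right endpoint of an interval containing $Z(v')$. So $Z(v')\le Z(v)$.
- If $v_j\equiv-1$, the rank of coordinate $j$ rises from zero to some $\nu$, and $I_m(v')=I_m(v)$ for $m\ge\nu$. If that coordinate is not the leader of $v'$, then $Z(v')=Z(v)$. If it is, then $Z(v')$ is the left endpoint of an interval containing $Z(v)$. So $Z(v')\le Z(v)$.
- In all other cases, $Z(v')=Z(v)$.

In a given cell, consider the coordinates whose lower value is a multiple of $P$. Their ranks are the same at all the vertices, so at most one of them is ever a leader. Hence $Z$ has strictly increasing edges in at most one direction of the cell.

Now define $n-1$ shifted copies

$$W_\ell(v)=-Z(v-2\ell\mathbf 1)-2\ell n,\qquad \ell=1,\dots,n-1.$$

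Let $W(v)$ be the $a$th smallest of these numbers, which is also the $b$th largest. It is a nondecreasing function of each of them. Every $W_\ell$ satisfies (a), so $W$ does too. In a cell, each $W_\ell$ has strictly decreasing edges in at most one direction. This leaves a direction in which none of them decreases, which proves (b).

Let $U_\ell(v)=\sigma(v)+W_\ell(v)=(\sigma-Z)(v-2\ell\mathbf 1)$, and let $i$ be the index of the leader of $v-2\ell\mathbf 1$ when there is one. If $U_\ell(v)<0$, the leader exists and $v_i\equiv2\ell+1$. If $U_\ell(v)>nP$, the leader exists and $v_i\equiv2\ell$. If $|U_\ell(v)|>nP2^m$, the rank of the leader exceeds $m$, so $v_i\in R_m$.

Different values of $\ell$ give different residues modulo $P$, and hence different indices $i$. Properties (c) and (d) now follow from the choice of $W$. □

Next we interpolate. The interpolation is logarithmic near the places where $|U|$ is large, which allows us to reach the equality cases in (12).

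**Lemma 4.2** *Let $N=P2^k$ with $k\ge2$, and let $Q=[N,4N]^n$. There is a Lipschitz function $w$ on $Q$ with the following properties.*

(i) *On each cell, $|w|\le n+\max|U(v)|$, where $v$ runs over the vertices of the cell.*

(ii) *The function $w$ is $1/(2n^2)$-steep at every interior point of $Q$.*

(iii) $\displaystyle\int_{Q\cap\{w\le1\}}\|\nabla w\|^p\,dx+\int_{Q\cap\{w\ge-1\}}\|\nabla w\|^q\,dx\le CN^n.$

*Proof* The ranks that occur are at most $k+3$, so $|U|\le8nN$ at the vertices in $Q$. Let

$$S(t)=\frac1{1+e^{-t}},\qquad \tau=S(-n-8nN)<\frac14.$$

Let $\theta:\mathbb R\to[0,1]$ be the continuous function that equals $0$ within distance $\tau$ of the even integers, equals $1$ within distance $\tau$ of the odd integers, and is affine in between. Write $\theta_j=\theta(x_j)$.

For $x$ in a cell and $\omega\in(0,1)$, let $V(x,\omega)$ be the vertex of the cell whose $j$th coordinate is odd exactly when $\omega<\theta_j$. This vertex does not depend on the cell chosen. Define

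$$X(x,\omega)=S\big(\sigma(x)+W(V(x,\omega))\big),\qquad G(x)=\int_0^1X(x,\omega)\,d\omega,\qquad w=S^{-1}(G).$$

(Rounding with a common threshold is the device behind the Lovász extension [9].) The function $G$ is Lipschitz, with $\|\nabla G\|\le C$, and

$$\nabla w=\frac{\nabla G}{G(1-G)}.\tag{13}$$

Since $|\sigma(x)-\sigma(V)|\le n$ and $S$ is increasing, (i) holds.

*Proof of (ii).* Fix a cell $\Delta$. Within distance $\tau$ of $\Delta$, all the values of $V$ are vertices of $\Delta$. For almost every $x$ in this neighborhood, $\theta$ is differentiable at each $x_j$, and the numbers $\theta_j$ that lie in $(0,1)$ are distinct. Consider such an $x$.

If $0<\theta_j<1$, then $V(x,\cdot)$ jumps at $\omega=\theta_j$ across an edge $[v,v+e_j]$ of $\Delta$. In this case put

$$D_j=S(\sigma(x)+W(v+e_j))-S(\sigma(x)+W(v)).$$

Otherwise put $D_j=0$. Since $S'=S(1-S)$,

$$\frac{\partial G}{\partial x_j}=A+\frac{D_j}{1-2\tau},\qquad\text{where } A=\int_0^1X(1-X)\,d\omega.$$

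As a function of $\omega$, $X$ is a constant plus the sum of the terms $\pm D_j1_{\{\omega<\theta_j\}}$. Since $|D_j|\le1$, the Cauchy–Schwarz inequality bounds its variance by $n\sum_j\theta_j(1-\theta_j)|D_j|$. The sum of $A$ and this variance is $G(1-G)$. Therefore

$$G(1-G)\le A+n\sum_j\theta_j(1-\theta_j)|D_j|.\tag{14}$$

By (a), there are signs $\epsilon_j$, depending only on $\Delta$, such that $\epsilon_jD_j=|D_j|$. By (b), there is an index $i$, depending only on $\Delta$, such that $D_i\ge0$. The continuous field

$$\xi=n^2e_i+n\sum_j\epsilon_j\theta_j(1-\theta_j)e_j$$

has norm at most $2n^2$. By (14),

$$\langle\nabla G,\xi\rangle\ge\tfrac34n^2A+n\sum_j\theta_j(1-\theta_j)|D_j|\ge G(1-G).$$

By (13), $\langle\nabla w,\xi\rangle\ge1$, which proves (ii).

*Proof of (iii).* Where $w\le1$ we have $1-G\ge1/4$, and hence $\|\nabla w\|\le C/G$. Fix a cell $\Delta$ and let $L_\Delta$ be the maximum of $(-U)_+$ over its vertices. On $\Delta$,

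$$G\ge g_\Delta:=S(-n-L_\Delta)\ge\tau.$$

Let $0<r\le1$ and suppose that fewer than $a$ of the numbers $\theta_j$ exceed $1-r$. For $\omega>1-r$, the vertex $V(x,\omega)$ then has fewer than $a$ odd coordinates, so $U(V)\ge0$ by (c). It follows that $G(x)\ge S(-n)r$. Consequently,

$$|\Delta\cap\{G<S(-n)r\}|\le2^n(r+\tau)^a.$$

Since $G\ge\tau$, this gives $|\Delta\cap\{G<r\}|\le Cr^a$ for all $r>0$. Therefore

$$\int_\Delta G^{-p}\,dx\le1+C\int_{g_\Delta}^1r^{a-p-1}\,dr\le\begin{cases}C,&\text{if } p<a,\\ C(1+L_\Delta),&\text{if } p=a.\end{cases}$$

If $p<a$, summing over the cells bounds the first integral in (iii). If $p=a$, then $a\ge2$ by (12). By (d), for $0\le m\le k+3$, at most $CN^n2^{-am}$ cells of $Q$ have $L_\Delta>nP2^m$. Thus

$$\sum_\Delta L_\Delta\le CN^n\sum_{m\ge0}2^{(1-a)m}\le CN^n,$$

and the first integral is again at most $CN^n$.

The second integral is bounded in the same way. One replaces $G$, $\theta_j$, $(-U)_+$, $a$, $p$ with $1-G$, $1-\theta_j$, $U_+$, $b$, $q$. By (c), the constant $S(-n)$ becomes $S(-n-nP)$. □

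*Proof of Theorem 4.1* Let $N$ and $w$ be as in Lemma 4.2. Take a mollification $\tilde w$ so fine that, on $[N+1,4N-1]^n$, we have $|\tilde w-w|\le1$ and $\|\nabla\tilde w\|\ge1/(4n^2)$, and the bound (iii) holds there with $\nabla\tilde w$ in place of $\nabla w$ and a larger $C$. Define

$$u_k(x)=\frac{4n^2}{N}\,\tilde w(Nx+2P\mathbf 1)\qquad\text{for } x\in[1,3]^n.$$

These functions are uniformly bounded by (i), and $\|\nabla u_k\|\ge1$. Since $\{\tilde w<0\}\subseteq\{w\le1\}$ and $\{\tilde w>0\}\subseteq\{w\ge-1\}$, they satisfy (3) on the cube.

To prove pointwise convergence, fix $x$ and an integer $j\ge0$. Let $v$ be a vertex of a cell that contains $Nx+2P\mathbf 1$. If $v_i\in R_{k-j}$, then $v_i=Nc+r$ with $c\in2^{-j}\mathbb Z$ and $0\le r\le P-1$. Since $|v_i-Nx_i-2P|\le1$, we get

$$0<c-x_i\le3P/N.$$

This is impossible for large $k$. So, by (d), $|U(v)|\le nN2^{-j}$ at all such vertices when $k$ is large. By (i),

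$$\limsup_{k\to\infty}|u_k(x)|\le4n^32^{-j}.$$

Since $j$ is arbitrary, $u_k(x)\to0$.

Finally, multiply $u_k$ by a fixed nonnegative smooth cutoff that is supported in $(1,3)^n$ and equals $1$ on a ball. The uniform bound on $u_k$ shows that the products are $(p,q)$-bounded. A translation, a dilation, and multiplication by a constant give the result for $B$. □

**Corollary 4.1** *The following statements are equivalent.*

1. *Under Assumptions B1 and B2, every local minimizer of (1) is detected.*
2. $d(p)+d(q)\ge n-1$.

*If $p=q\ge1$, they hold exactly when $p>\lfloor n/2\rfloor$ or $n\le3$. When they fail, for every $f\in C^1(\mathbb R^n)$ and every ball $B$ there is a sequence satisfying B1 and B2 with $\|\nabla f_k\|\ge1$ on $B$ for all $k$.*

*Proof* Statement 2 implies statement 1 by Corollary 2.1. If statement 2 fails, take $u_k$ from Theorem 4.1 and put

$$f_k=f+\Big(1+\max_B\|\nabla f\|\Big)u_k.$$

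Then $\|\nabla f_k\|\ge1$ on $B$, so in the unconstrained problem no interior point of $B$ is detected. Finally, for $p=q$, statement 2 reads $d(p)\ge\lfloor n/2\rfloor$. □

### 4.2 Additional examples

**Example 4.1** *The conditions on $p$ in Theorem 3.1 are sharp for $n\ge2$, even if $f$ is convex and Assumption B1 holds.*

Let $1\le s\le n-1$, write $x=(x',x'')\in\mathbb R^{n-s}\times\mathbb R^s$, and take $\Omega=\mathbb R^n$ and $f(x)=\|x'\|$. The origin is a minimizer with $s$ flat directions. Choose $c^k\in\mathbb R^{n-s}$ with $\|c^k\|=4/k$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $f_k=\varphi_k+u_k$, where

$$\varphi_k(x)=\sqrt{\|x'-c^k\|^2+k^{-2}},\qquad u_k(x)=-e^{x_n}\chi(k\|x'-c^k\|).$$

Then $\varphi_k\to f$ uniformly. The function $u_k$ is nonpositive and is supported where $2/k\le\|x'\|\le6/k$, so $u_k\to0$ everywhere. In any ball, its support has measure $O(k^{s-n})$ and its gradient is $O(k)$. Thus B1 and B3 hold for $p\le n-s$ and every $q$.

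If $\|x'-c^k\|\le1/k$, then $\partial f_k/\partial x_n=-e^{x_n}$. Elsewhere, the derivative of $f_k$ along the unit vector in the direction $(x'-c^k,0)$ is at least $1/\sqrt2$. Hence $\|\nabla f_k\|\ge1/e$ on the unit ball, and the origin is not detected. The choice $s=1$ covers Case 1 of the theorem.

**Example 4.2** *Theorem 2.1 is false for almost everywhere convergence.* More precisely, let $p,q>1$ be non-integers with $d(p)+d(q)=n-1$. We construct smooth functions on $[0,1]^n$ that satisfy (3) there, tend to zero almost everywhere, and have gradients of norm at least $1$. This covers odd $n\ge3$ and $\lfloor n/2\rfloor<p=q<\lceil n/2\rceil$.

Put $a=\lceil p\rceil$ and $b=\lceil q\rceil$. Then $a+b=n+1$ and $a,b\le n-1$. Let $\rho(x)$ be the $a$th smallest of the numbers $\operatorname{dist}(x_j,2\mathbb Z)$, which is also the $b$th largest. Where $0<\rho<1$, this function is $n^{-1/2}$-steep: move every non-integer coordinate away from $2\mathbb Z$.

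The open sets $O_-=\{\rho<1/8\}$ and $O_+=\{\rho>7/8\}$ are connected and unbounded, because they are thickenings of grid skeleta of dimensions $n-a\ge1$ and $n-b\ge1$.

We first isolate the critical points. Let $\chi$ be a smooth periodic cutoff with values in $[0,1]$, supported in $O_-\cup O_+$ and equal to $1$ near $\{\rho=0\}\cup\{\rho=1\}$. Let $\tilde\rho$ be a periodic Morse function that is $C^1$-close to a fine mollification of $\rho$, and put $\phi_0=\rho+\chi(\tilde\rho-\rho)$. Then

$$\nabla\phi_0=(1-\chi)\nabla\rho+\chi\nabla\tilde\rho+(\tilde\rho-\rho)\nabla\chi.$$

If the approximations are close enough, then $|\phi_0-\rho|<1/24$, and $\phi_0$ is steep with some positive constant at each point of the closure of $\{\chi<1\}$. Elsewhere $\phi_0=\tilde\rho$. So $\phi_0$ is steep outside a locally finite set $\mathcal Z\subset O_-\cup O_+$.

We now push $\mathcal Z$ out of the cube $Q=[0,N]^n$, where $N$ is a positive integer. In a connected open set, any point can be moved to any other by a compactly supported diffeomorphism [12]. Apply this to the points of $\mathcal Z\cap Q$, one at a time, in the complement in $O_\pm$ of the other points. We obtain a diffeomorphism $\Psi$, compactly supported in $O_-\cup O_+$ and preserving both sets, such that $\Psi(\mathcal Z)\cap Q=\emptyset$. By compactness, $\phi=\phi_0\circ\Psi^{-1}$ is $\alpha$-steep on $Q$ for some $\alpha>0$.

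Take a smooth function $\Theta$ that is the identity on $[1/5,4/5]$, with $\Theta'\ge1$ everywhere and $\Theta'\ge1/\alpha$ outside $[1/6,5/6]$. We have $\phi<1/6$ on $O_-$, $\phi>5/6$ on $O_+$, and $\phi=\rho$ near all other points. Hence $\psi=\Theta\circ\phi$ is $n^{-1/2}$-steep on $Q$.

Finally, we make the modified regions thin. For small $\tau>0$, let $\beta$ be a diffeomorphism of $\mathbb R$ that commutes with the reflection about every integer, maps $[\tau,1-\tau]$ affinely onto $[1/5,4/5]$, and satisfies $1/2\le\beta'\le1/\tau$. The function

$$w(x)=\psi(\beta(x_1),\dots,\beta(x_n))-1/2$$

is $1/(2\sqrt n)$-steep on $Q$. It has the following properties in $Q$, where the implied constants depend on $N$ but not on $\tau$.

- Where $\tau\le\rho\le1-\tau$, we have $w=\beta\circ\rho-1/2$, so $|w|\le1$ and $\|\nabla w\|\le1$.
- The set $\{\rho<\tau\}$ has measure $O(\tau^a)$. On it, $w<-3/10$ and $\|\nabla w\|=O(1/\tau)$.
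- The set $\{\rho>1-\tau\}$ has measure $O(\tau^b)$. On it, $w>3/10$ and $\|\nabla w\|=O(1/\tau)$.

Since $p<a$ and $q<b$, we can choose $\tau$ so that the measures of the last two sets, and the integrals over them of $\|\nabla w\|^p$ and $\|\nabla w\|^q$ respectively, are at most $1$.

For a sufficiently fine mollification $\tilde w$, put $u_N(x)=4\sqrt n\,\tilde w(Nx)/N$. On $[0,1]^n$ these functions satisfy (3) and $\|\nabla u_N\|\ge1$, and they tend to zero in measure. A subsequence tends to zero almost everywhere.

## 5 Conclusions

For $C^1$ objective functions and everywhere convergent approximations, the bounds (3) make the stopping criterion of [2] a necessary optimality condition exactly when $d(p)+d(q)\ge n-1$. With a single exponent, the threshold is $\lfloor n/2\rfloor$.

For lower semicontinuous functions under Assumption B3 with $p=q$, the threshold is $n-s$ at minimizers with $s$ flat directions, $1\le s\le n/2$. When $s>n/2$ and $n\ge4$, our results give detection for $p>\lceil n/2\rceil$ and counterexamples for $p\le\lfloor n/2\rfloor$, which settles even dimensions. In odd dimensions, we have not determined whether convergence at every point lowers this threshold for nonsmooth functions, as it does for smooth ones.

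## References

1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
2. Birgin, E.G., Krejić, N., Martínez, J.M.: On the minimization of possibly discontinuous functions by means of pointwise approximations. Optim. Lett. (2016). doi:10.1007/s11590-016-1068-7
3. Campbell, D., Hencl, S., Tengvall, V.: Approximation of $W^{1,p}$ Sobolev homeomorphism by diffeomorphisms and the signs of the Jacobian. Adv. Math. **331**, 748–829 (2018)
4. Chen, X.: Smoothing methods for nonsmooth, nonconvex minimization. Math. Program. **134**, 71–99 (2012)
5. Czarnecki, M.-O., Rifford, L.: Approximation and regularization of Lipschitz functions: convergence of the gradients. Trans. Am. Math. Soc. **358**, 4467–4520 (2006)
6. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
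7. Goldstein, P., Hajłasz, P.: Jacobians of $W^{1,p}$ homeomorphisms, case $p=[n/2]$. arXiv:1812.11888
8. Hencl, S., Malý, J.: Jacobians of Sobolev homeomorphisms. Calc. Var. Partial Differ. Equ. **38**, 233–242 (2010)
9. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art, pp. 235–257. Springer, Berlin (1983)
10. Manfredi, J.J.: Weakly monotone functions. J. Geom. Anal. **4**, 393–402 (1994)
11. Maullin-Sapey, T.J., Davenport, S.: Regularity conditions for critical point convergence. arXiv:2507.01854
12. Milnor, J.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
13. Rabinowitz, P.H.: Minimax Methods in Critical Point Theory with Applications to Differential Equations. American Mathematical Society, Providence (1986)
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
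15. Schechtman, S.: The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272
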